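\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{\bf Assumption}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\Tran}{\mathrm T}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}
\title{A Short Proof of Convergence and Safety for Prediction-Correction Control Using Gradient Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence and safety theorems of Wang et al.\ for continuous-time controllers that track the logarithmic barrier relaxation of a control barrier function (CBF) program. The setting is theirs: smooth data, a uniformly strongly convex objective, constraints affine in the input, and a strictly feasible initial input. The gradient of the barrier objective is used as a coordinate in place of the input. This coordinate decays exponentially, and each of its values corresponds to an input that satisfies the CBF constraint. Convergence and safety then follow on the whole interval of existence, and safety needs neither a gain condition, nor a bound on the gradient of the CBF, nor a small initial residual. The same argument shows that a solution can end only if the plant state is unbounded or approaches a state with no strictly feasible input. Finally, safety is shown to persist under bounded prediction errors.
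\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{afety} requirements on a control system are often expressed as forward invariance of a set $\{h\ge0\}$. The control barrier function (CBF) method turns this requirement into the inequality $\dot h+\alpha h\ge 0$, which is affine in the input, and selects the input by a quadratic program (QP) \cite{ames}. A control Lyapunov function (CLF) and input bounds supply further affine constraints. Solving a new program at each instant can be costly, so it is natural to let the input follow the moving optimizer by a differential equation.

Fazlyab et al.\ \cite{fazlyab} developed such an equation for time-varying convex programs. It combines a logarithmic barrier, a Newton correction and a prediction term, so that the gradient of the barrier objective decays exponentially. For constraints prescribed as functions of time, they show that the iterate stays strictly feasible \cite[Prop.~3]{fazlyab} and tracks the minimizer \cite[Lem.~2]{fazlyab}. Black and Panagou \cite{black} use these facts to adapt the weights of a CBF. Davydov et al.\ \cite[Thm.~3]{davydov} give a short tracking proof for contracting vector fields with prediction, using the Lipschitz inverse of the field. Their theorem includes gradient corrections, but concerns fields defined on the whole space.

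Wang et al.\ \cite{wang} apply gradient and Newton laws of this type to the CBF program, where the constraints move with the state that the iterate itself drives. Their main results are a convergence theorem \cite[Thm.~3.1]{wang} and a safety theorem built on it \cite[Thm.~3.2]{wang}. As in model-free safe control \cite{molnar}, their safety proof treats the tracking error as a disturbance and absorbs it into an auxiliary barrier function. This requires a large gain, a bound on $\nabla h$, and a small initial residual.

In this paper, both theorems are derived from one observation: the current input is the \emph{exact} minimizer of the barrier objective plus a linear term. A linear term changes the cost but not the constraints, so there is no disturbance to absorb. The underlying change of variables is classical. It is the Legendre transform \cite[Sec.~26]{rockafellar}, applied to interior point trajectories by Bayer and Lagarias \cite{bayer} and to Hessian gradient flows in \cite{alvarez}. Smooth safe feedback laws have also been obtained from the implicit function theorem in \cite{cohen,mestres}, and Lemma~\ref{lem} below follows the same pattern. The contributions lie in applying these tools to the closed loop, and are as follows.
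\begin{enumerate}
\item The two theorems of \cite{wang} are proved for both laws, with their original constants, from one elementary lemma and two differentiations.
\item For smooth data, a uniformly strongly convex objective and a strictly feasible start, the three extra conditions for safety are shown to be unnecessary. Safety also survives bounded prediction errors.
\item The same lemma shows that the input cannot reach the singular boundary of the barrier in finite time while the state stays in a compact set of strictly feasible states. This is taken for granted in \cite{wang}.
\end{enumerate}

\emph{Notations.} The Euclidean norm and its induced norm are written $\norm{\cdot}$, and $\mathbf I$ is the identity matrix. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite. Partial Jacobians are written $\partial_x$, $\partial_t$, and so on. Finally, $L_fh=\nabla h^\Tran f$ and $L_gh=\nabla h^\Tran g$.

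\section{Problem Formulation}
The plant is the control affine system
\begin{equation}
\dot x=f(x)+g(x)u,\qquad t\ge t_0, \label{plant}
\end{equation}
with $x\in\Real^n$, $u\in\Real^m$, and $f,g$ locally Lipschitz. The safe set is $\mathcal C=\{x\mid h(x)\ge0\}$.

\subsection{CBF-CLF Program}
The decision variable $y\in\Real^d$ is either $u$ or $(u,\delta)$, where $\delta$ is the slack of a CLF constraint. The program minimizes $f_0(y,x,t)$ subject to
\begin{equation*}
f_i(y,x)\triangleq a_i(x)^\Tran y-b_i(x)\le0,\qquad i=1,\dots,p.
\end{equation*}
The first constraint is the CBF constraint with rate $\alpha>0$:
\begin{equation}
-f_1(y,x)=L_fh(x)+L_gh(x)u+\alpha h(x). \label{cbf}
\end{equation}
The other constraints are arbitrary. The external input $\vartheta(x,t)$ of \cite{wang} is absorbed into the dependence on $(x,t)$. Define the open sets
\begin{align*}
\Omega(x)&=\{y\mid f_i(y,x)<0\text{ for all }i\},\\
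\mathcal F&=\{x\mid\Omega(x)\ne\emptyset\}.
\end{align*}

\subsection{Barrier Objective and Prediction}
For a barrier parameter $c=c(x,t)>0$, let
\begin{equation*}
f_u(y,x,t)=f_0(y,x,t)-\frac1c\sum_{i=1}^p\log\big(-f_i(y,x)\big)
\end{equation*}
on the open set $\mathcal D=\{(y,x,t)\mid y\in\Omega(x)\}$. Its minimizer in $y$ is denoted by $y^*$. Neither $f_u$ nor $y^*$ is defined when $x\notin\mathcal F$, so the feasibility assumed in \cite{wang} is necessarily strict feasibility.

\begin{assumption}[Convexity and Smoothness]\label{ass}
There is $q_c>0$ such that $\nabla_{yy}f_0\succeq q_c\mathbf I$ everywhere. The functions $\nabla_yf_0$, $h$, $a_i$, $b_i$ and $c$ are continuously differentiable.
\end{assumption}

The smoothness is implicit in \cite{wang}, whose laws contain these derivatives. For solutions starting in $\mathcal C$, it is needed only for $(x,t)$ in a neighborhood of the closed set $\mathcal C\times[t_0,\infty)$.

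Write $\sigma=\nabla_yf_u$ for the residual. Its Jacobian in $y$ is
\begin{equation}
H=\nabla_{yy}f_0+\frac1c\sum_{i=1}^p\frac{a_ia_i^\Tran}{f_i^2}\succeq q_c\mathbf I. \label{hess}
\end{equation}
The prediction term of \cite{wang} is the rate of change of $\sigma$ at fixed $y$, namely $\partial_x\sigma\,\dot x+\partial_t\sigma$.

\section{Main Results}
\subsection{Convergence of the Prediction-Correction Laws}
For a gain $\gamma>0$, both laws of \cite{wang} have the form
\begin{equation}
\dot y=-H^{-1}\big(\gamma P\sigma+\partial_x\sigma\,\dot x+\partial_t\sigma\big). \label{law}
\end{equation}
The gradient law has $P=H$ and rate $\hat\gamma=q_c\gamma$. The Newton law has $P=\mathbf I$ and rate $\hat\gamma=\gamma$. In both cases $\gamma P\succeq\hat\gamma\mathbf I$.

The closed loop \eqref{plant}, \eqref{law} has a continuous right-hand side on $\mathcal D$. Below, $(x,y)$ is any maximal solution in $\mathcal D$, so that $y(t_0)\in\Omega(x(t_0))$. Its interval of existence is $[t_0,T)$, and $\sigma(t)$ is the residual along it. The proofs are collected in the Appendix.

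\begin{theorem}\label{thm:conv}
Under Assumption~\ref{ass}, the minimizer $y^*$ exists and is unique at each $t\in[t_0,T)$, and both laws satisfy
\begin{equation}
\norm{y-y^*}\le\frac{\norm{\sigma(t)}}{q_c}\le\frac{\norm{\sigma(t_0)}}{q_c}\,e^{-\hat\gamma(t-t_0)}. \label{track}
\end{equation}
\end{theorem}

This is the convergence theorem \cite[Thm.~3.1]{wang}.

\subsection{Safety and Robustness Analysis}
\begin{theorem}\label{thm:safe}
Let Assumption~\ref{ass} hold and $x(t_0)\in\mathcal C$. For both laws and every $\gamma>0$, the following statements hold.
\begin{enumerate}
\item[(i)] For all $t\in(t_0,T)$,
\begin{equation}
h(x(t))>e^{-\alpha(t-t_0)}h(x(t_0))\ge0. \label{safe}
\end{equation}
\item[(ii)] If $x$ stays in a compact subset of $\mathcal F$, then $T=\infty$. In particular, if $\mathcal C\subseteq\mathcal F$, then $T<\infty$ is possible only when $x$ is unbounded on $[t_0,T)$.
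\end{enumerate}
\end{theorem}

Part (i) gives safety for as long as the solution exists. Part (ii) shows that this is not vacuous: the solution is not cut short by the input running into a constraint. The invariant set of \cite{wang} is recovered by combining \eqref{track} and \eqref{safe}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, let $\hat\gamma\ge\alpha$, and put $h_N=\alpha'h-\norm{\sigma}$ for any $\alpha'>0$. If $h_N\ge0$ at $t_0$, then $h_N\ge0$ and $x\in\mathcal C$ on $[t_0,T)$.
\end{corollary}

The safety theorem \cite[Thm.~3.2]{wang} and its version for bounded $c$ \cite[Cor.~3.1]{wang} are the special case in which $\norm{\nabla h}\le b_h$ on $\mathcal C$, $\hat\gamma>\alpha$, and $\alpha'=q_c(\hat\gamma-\alpha)/b_h$.

\begin{remark}[Barrier Parameter]
The safety theorem of \cite{wang} is stated for $c\to\infty$. This must be read as a limit, since setting $1/c=0$ would delete the constraints from \eqref{law}. Schedules with $c(t)\to\infty$, such as the exponential ones used in \cite{wang}, are covered directly. Moreover, the rates in \eqref{track} and \eqref{safe} do not depend on $c$. Hence every pointwise limit of state trajectories as $c\to\infty$ satisfies \eqref{safe} with a weak inequality, and is safe as well.
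\end{remark}

Next, suppose that the prediction term in \eqref{law} carries an additive measurable error $\varrho(t)$, while the plant \eqref{plant} is unchanged. Solutions are then locally absolutely continuous.

\begin{theorem}\label{thm:iss}
Let Assumption~\ref{ass} hold and $\norm{\varrho(t)}\le\bar\varrho<\infty$. For both laws, on $[t_0,T)$,
\begin{equation}
\norm{y-y^*}\le\frac{\norm{\sigma(t_0)}}{q_c}\,e^{-\hat\gamma(t-t_0)}+\frac{\bar\varrho}{q_c\hat\gamma}. \label{iss}
\end{equation}
If $x(t_0)\in\mathcal C$, both parts of Theorem~\ref{thm:safe} remain true.
\end{theorem}

Thus prediction errors require no enlargement of the safe set. The ultimate bound $\bar\varrho/(\xi q_c)$, $\xi\in(0,1)$, of \cite[Thm.~3.3]{wang} follows from \eqref{iss} when $\hat\gamma\ge\xi$. Example~1 shows that it can fail otherwise.

\begin{remark}[Comparison of Proofs]
The proof in \cite{wang} differentiates $h_N$, splits the input into the optimal input and an error, and balances that error against the decay of $\sigma$. It also bounds $\norm{L_gh}$ by $b_h$, although only $\nabla h$ is assumed bounded. None of these steps occurs here.

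The closest alternative is to combine the feasibility result of \cite{fazlyab} with a tracking estimate from \cite{fazlyab} or \cite{davydov}, after adapting the former to the gradient law and to state-dependent constraints. On that route, the existence of $y^*$, the error bound and the avoidance of the boundary are three separate facts. Here they are read off from one map, whose construction is just the existence proof for $y^*$ followed by the implicit function theorem. In particular, the barrier gradient is never estimated near the moving boundary, where the terms $a_i/f_i$ of different constraints can offset one another. The decay identity \eqref{res} is that of \cite{fazlyab,davydov,wang}, and no improvement of that step is claimed.
\end{remark}

\section{Examples}
\emph{Example 1.} Take the scalar plant $\dot x=u$ with $h=x$, $f_0=u^2/2$, $\alpha=c=q_c=1$, and only the CBF constraint $u+x>0$. Then $\sigma=u-1/(u+x)$, which is inverted by
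\begin{equation}
u=\tfrac12\Big(\sigma-x+\sqrt{(\sigma+x)^2+4}\Big). \label{ex}
\end{equation}
This input satisfies $u+x>0$ for every real $\sigma$, however large. That is the mechanism of the general proof.

Now use the Newton law with $\gamma=1/4$, $\varrho\equiv-1$, $x(t_0)=1$ and $\sigma(t_0)=4$. Since $\dot\sigma=-\sigma/4+1$, one has $\sigma\equiv4$. Hence $4<u<17/4$, $T=\infty$ and $x\to\infty$. By \eqref{ex}, $u\to4$ and $y^*\to0$. The last term of \eqref{iss} is therefore attained in the limit, and it exceeds $\bar\varrho/(\xi q_c)$ for every $\xi\in(1/4,1)$.

\emph{Example 2.} Append to the plant of Example~1 a second state with $\dot z=z^2$ and $z(t_0)=1$. The program is unchanged and is strictly feasible everywhere, but $T=t_0+1$. Thus the alternative of an unbounded state in Theorem~\ref{thm:safe}(ii) cannot be removed.

\section{Conclusion}
The convergence and safety theorems of \cite{wang} have been obtained by treating the residual as a coordinate on the set of strictly feasible inputs. Under Assumption~\ref{ass}, the size of the residual governs optimality, while safety and continuation require of the residual only that it stay bounded. The results concern continuous time and an exact plant model. Sampled implementations and disturbances acting on the plant are not covered.

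\appendices
\section{Proofs of Main Results}
Besides elementary convexity and the implicit function theorem, only the standard continuation theorem is used \cite[Ch.~I]{hale}. It states that a differential equation with a continuous (or Carath\'eodory) right-hand side on an open set $\mathcal D$ has a maximal solution from every initial point, and that if $T<\infty$, the graph of a maximal solution over $[t_0,T)$ lies in no compact subset of $\mathcal D$.

\subsection{Proof of Theorem \ref{thm:conv}}
The change of variables is established first.

\begin{lemma}\label{lem}
For every $s\in\Real^d$, $x\in\mathcal F$ and $t$, the equation $\sigma(y,x,t)=s$ has exactly one solution $y=Y(s,x,t)$ in $\Omega(x)$, namely the minimizer of $f_u-s^\Tran y$. The map $Y$ is continuous, and is $1/q_c$-Lipschitz in $s$.
\end{lemma}

\emph{Proof.} By \eqref{hess}, the function $y\mapsto f_u-s^\Tran y$ is strongly convex on the nonempty open convex set $\Omega(x)$, so it tends to $+\infty$ as $\norm y\to\infty$. It also tends to $+\infty$ at each boundary point, because some $f_i$ vanishes there. It therefore has a minimizer, which is its only critical point. Since $H$ is invertible, the implicit function theorem and this uniqueness show that $Y$ is continuously differentiable, with $\norm{\partial_sY}=\norm{H^{-1}}\le1/q_c$ for all $s\in\Real^d$. \hfill$\square$

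\emph{Proof of Theorem \ref{thm:conv}.} The chain rule and \eqref{law} give
\begin{equation}
\dot\sigma=H\dot y+\partial_x\sigma\,\dot x+\partial_t\sigma=-\gamma P\sigma. \label{res}
\end{equation}
Hence $\frac{d}{dt}\norm\sigma^2\le-2\hat\gamma\norm\sigma^2$, which yields the second inequality in \eqref{track}. The first is the Lipschitz bound of Lemma~\ref{lem}, since $y=Y(\sigma,x,t)$ and $y^*=Y(0,x,t)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:safe}}
\emph{Proof.} (i) Since $y\in\Omega(x)$ on $[t_0,T)$, \eqref{cbf} gives
\begin{equation*}
\frac{d}{dt}\big(e^{\alpha t}h(x)\big)=-e^{\alpha t}f_1(y,x)>0.
\end{equation*}

(ii) Suppose that $T<\infty$ and that $x$ stays in a compact set $K\subseteq\mathcal F$. By \eqref{track}, $\sigma$ stays in a closed ball $B$. The graph of the solution then lies in the image of $B\times K\times[t_0,T]$ under the continuous map $(s,x,t)\mapsto(Y(s,x,t),x,t)$. This image is a compact subset of $\mathcal D$, contradicting maximality. If $\mathcal C\subseteq\mathcal F$ and $x$ is bounded, then by (i) the closure of $x([t_0,T))$ is such a set $K$. \hfill$\square$

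\subsection{Proof of Corollary \ref{cor}}
\emph{Proof.} The hypothesis gives $x(t_0)\in\mathcal C$. With $\tau=t-t_0$, \eqref{track} and \eqref{safe} give
\begin{align*}
\norm{\sigma(t)}&\le e^{-\hat\gamma\tau}\norm{\sigma(t_0)}\\
&\le\alpha'e^{-\alpha\tau}h(x(t_0))\le\alpha'h(x(t)).
\end{align*}
Both conclusions follow. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:iss}}
\emph{Proof.} Now \eqref{res} reads $\dot\sigma=-\gamma P\sigma-\varrho$. The function $\norm\sigma$ is locally absolutely continuous, and almost everywhere
\begin{equation*}
\frac{d}{dt}\norm\sigma\le-\hat\gamma\norm\sigma+\bar\varrho.
\end{equation*}
This includes the zeros of $\norm\sigma$ in $(t_0,T)$, where its derivative vanishes if it exists. Integration gives $\norm{\sigma(t)}\le e^{-\hat\gamma(t-t_0)}\norm{\sigma(t_0)}+\bar\varrho/\hat\gamma$, and Lemma~\ref{lem} gives \eqref{iss}. The proof of Theorem~\ref{thm:safe} used no property of $\sigma$ other than boundedness, so it applies unchanged. \hfill$\square$

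\begin{thebibliography}{99}
\bibitem{ames}
A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{fazlyab}
M.~Fazlyab, S.~Paternain, V.~M. Preciado, and A.~Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, pp.~1973--1986, 2018. Statements are numbered as in arXiv:1608.07544.

\bibitem{black}
M.~Black and D.~Panagou, ``Consolidated control barrier functions: Synthesis and online verification via adaptation under input constraints,'' arXiv:2304.01815, 2023.

\bibitem{davydov}
A.~Davydov, V.~Centorrino, A.~Gokhale, G.~Russo, and F.~Bullo, ``Time-varying convex optimization: A contraction and equilibrium tracking approach,'' arXiv:2305.15595, 2023.

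\bibitem{wang}
S.~Wang, S.~Wen, Y.~Yang, Y.~Cao, K.~Shi, and T.~Huang, ``Suboptimal safety-critical control for continuous systems using prediction-correction online optimization,'' arXiv:2203.15305, 2022.

\bibitem{molnar}
T.~G. Molnar, R.~K. Cosner, A.~W. Singletary, W.~Ubellacker, and A.~D. Ames, ``Model-free safety-critical control for robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol.~7, no.~2, pp.~944--951, 2022.

\bibitem{rockafellar}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.

\bibitem{bayer}
D.~A. Bayer and J.~C. Lagarias, ``The nonlinear geometry of linear programming. II. Legendre transform coordinates and central trajectories,'' \emph{Trans. Amer. Math. Soc.}, vol.~314, pp.~527--581, 1989.

\bibitem{alvarez}
F.~Alvarez, J.~Bolte, and O.~Brahic, ``Hessian Riemannian gradient flows in convex programming,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, pp.~477--501, 2004.

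\bibitem{cohen}
M.~H. Cohen, P.~Ong, G.~Bahati, and A.~D. Ames, ``Characterizing smooth safety filters via the implicit function theorem,'' arXiv:2309.12614, 2023.

\bibitem{mestres}
P.~Mestres, J.~Cort\'es, and E.~D. Sontag, ``Universal formulas for safe control and their neural network approximations,'' arXiv:2505.24744, 2025.

\bibitem{hale}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Krieger, 1980.
\end{thebibliography}

\end{document}
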